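# Optimal Projection Complexity for Stochastic Optimization of Smooth and Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, Jin and He (2013) showed that a smooth and strongly convex function with condition number $\kappa$ can be minimized at the optimal $O(1/T)$ rate with $T$ stochastic gradients and $O(\kappa\log T)$ projections. Accelerated methods have since lowered the count to about $\sqrt\kappa\ln T$. We determine the minimax risk for every budget of gradients and projections, up to universal constants. For large $\kappa$ and $T$, the optimal number of projections is about $\frac12\sqrt\kappa\ln(T/\sqrt\kappa)$ if gradients must be queried inside the domain, and about $\frac14\sqrt\kappa\ln(T/\kappa)$ if they may be queried anywhere. No randomized algorithm can save more than $O(\sqrt\kappa)$ further projections. In the first setting we also reduce the high probability bound of Zhang et al. to $O(\log(1/\delta)/T)$.

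## 1 Introduction

We study the problem
$$\min_{w\in\mathcal D}F(w),$$
where $F$ is accessed through unbiased stochastic gradients and the convex domain $\mathcal D$ through Euclidean projections. A solution $\hat w\in\mathcal D$ is judged by its *excess risk*
$$\Delta(\hat w)=F(\hat w)-\min_{w\in\mathcal D}F(w).$$

If $F$ is $\lambda$-strongly convex and the stochastic gradients are bounded by $G$, the best risk attainable with $T$ gradients is of order $G^2/(\lambda T)$ (Hazan and Kale, 2011; Agarwal et al., 2012). Standard methods project once per gradient, which dominates their cost on domains such as the positive semidefinite cone.

For $F$ that is also $L$-smooth, Zhang et al. (2013) kept the optimal rate with $O(\kappa\log T)$ projections, where $\kappa=L/\lambda$. They conjectured that $\kappa$ could be replaced by $\sqrt\kappa$, and this follows from known results on accelerated methods (Section 2.1). Two questions remain.

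1. How many projections does the optimal rate require, including the leading constant?
2. Does the answer change if gradients may be queried outside $\mathcal D$?

We answer both. With $T$ gradients and $N$ projections, the minimax risk is, up to universal constants, $G^2/\lambda$ times
$$\varepsilon_{\rm in}(T,N)=\frac1T+\Big(\frac1N+\frac1{\sqrt\kappa}\Big)\Big(1-\frac1{\sqrt\kappa}\Big)^{2N}$$
when queries must lie in $\mathcal D$, as in Zhang et al. When queries are unrestricted, it is $G^2/\lambda$ times
$$\varepsilon_{\rm out}(T,N)=\frac1T+\Big(\frac1N+\frac1{\sqrt\kappa}\Big)^2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2N}.$$
The exponents are exact. For large $\kappa$ and $T\ge\kappa$, the projection counts compare as follows.

| Result | Projections for risk $O(G^2/(\lambda T))$ |
|---|---|
| Zhang et al. (2013) | $O(\kappa\log T)$ |
| Accelerated methods with mini-batches | about $\sqrt\kappa\ln T$ |
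| This paper, queries in $\mathcal D$ | about $\frac12\sqrt\kappa\ln(T/\sqrt\kappa)+O(\sqrt\kappa)$, optimal |
| This paper, queries anywhere | about $\frac14\sqrt\kappa\ln(T/\kappa)+O(\sqrt\kappa)$, optimal |

## 2 Related Work

We review the closest results and identify the ideas we borrow.

### 2.1 Mini-batch based algorithms

Running the multi-stage method of Ghadimi and Lan (2013) with mini-batches gives $O(\sqrt\kappa\log T)$ projections. Jalilzadeh et al. (2018) analyze acceleration with geometrically growing batches. The best contraction that we know of in a stochastic risk bound for this class is $1-1/\sqrt\kappa$ per step (e.g., Kulunchakov and Mairal, 2020). With growing batches it gives the second row of the table.

With exact gradients, the triple momentum method (Van Scoy et al., 2018) contracts the squared distance to the solution by $(1-1/\sqrt\kappa)^2$. Upadhyaya et al. (2026) recently extended it to composite problems under the name Prox-TMM. Our Algorithm 1 is Prox-TMM with a warm start and growing batches, and our potential is a modification of theirs. We show that the exact rate survives noise at the optimal sample cost, and that it holds for the excess risk with no additional factor of $\kappa$.

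### 2.2 Projection efficient algorithms

Mahdavi et al. (2012) and Chen et al. (2016) use one or $O(\log T)$ projections, but need a constraint function describing $\mathcal D$. Conditional gradient methods (e.g., Lan and Zhou, 2016) need a linear optimization oracle.

MOPES (Thekumparampil et al., 2020) uses only projections and queries gradients outside $\mathcal D$. It minimizes a $G$-Lipschitz convex function over a set of diameter $R$ with $O(GR/\epsilon)$ projections. Restarting it gives $O(\sqrt T)$ projections under strong convexity (see Garber, 2026). Its authors left the matching lower bound open, and Lemma 8 supplies it.

Our Algorithm 2 is a stochastic Peaceman–Rachford method. With exact proximal steps, the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is known (Giselsson and Boyd, 2017). Keeping both the last and the averaged inner iterate is an idea from gradient sliding (Lan, 2016). The new point is to retain the exact factor without any loss in sample complexity.

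### 2.3 Lower bounds

Drori and Taylor (2022) proved that $(1-1/\sqrt\kappa)^2$ is the optimal rate per *gradient* call. Lemma 7 uses a Lipschitz, perturbation-resistant variant of their function and turns it into a bound on projections. Lemma 8 splits a chain between two oracles, following Arjevani and Shamir (2015) and Woodworth and Srebro (2016). The random rotation argument is also taken from the latter. The lower bounds of Garber (2026) concern weaker oracles, not exact projections onto $\mathcal D$.

## 3 Stochastic Optimization with a Projection Budget

### 3.1 Preliminaries

The norm is Euclidean. The function $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F-\frac\lambda2\|\cdot\|^2$ is convex. We assume $\kappa=L/\lambda\ge4$ and write
$$s=\frac1{\sqrt\kappa},\qquad \rho=1-s,\qquad q=\frac{1-s}{1+s},\qquad m=\lceil 1/s\rceil,\qquad M=\kappa-1 .$$
Then $s^2M=1-s^2$, $\rho^{1/s}\ge\frac14$ and $\rho^2\le q\le e^{-2s}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only, which we do not optimize.

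An algorithm may be randomized. It is given $\lambda,L,G$ and a point $w_0$ of the closed convex set $\mathcal D$. It learns about $\mathcal D$ only through the projection $\Pi_{\mathcal D}$, and must output a point of $\mathcal D$. Each gradient call uses fresh randomness and returns $\hat g(w)$ with $\mathrm E[\hat g(w)]=\nabla F(w)$. We assume $\|\hat g(w)\|\le G$ for $w\in\mathcal D$.

We consider two models.

- **Feasible queries.** On every instance, all gradient queries lie in $\mathcal D$ almost surely.
- **Free queries.** The oracle may be called anywhere, and
$$\|\hat g(w)-\lambda(w-w_0)\|\le 3G\quad\text{for all }w\in\mathbb R^d.\tag{1}$$

Condition (1) holds automatically on $\mathcal D$, whose diameter is at most $2G/\lambda$. On $\mathbb R^d$ it describes a Lipschitz loss with a quadratic regularizer.

Let $\mathcal R_{\rm in}(T,N)$ and $\mathcal R_{\rm out}(T,N)$ be the minimax expected excess risks in the two models, with at most $T$ gradient calls and $N$ projections, taking the supremum over $d$.

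### 3.2 The Algorithms

Algorithm 1 begins with $m_0$ steps of stochastic gradient descent and then switches to momentum steps. All its queries and its output are convex combinations of feasible points.

**Algorithm 1** (feasible queries; inputs $m_0,K$)

1. For $j=1,\dots,m_0$, set $w_j=\Pi_{\mathcal D}\big(w_{j-1}-\frac{2}{\lambda(j+1)}\hat g(w_{j-1})\big)$. Let $u_0=z_0=\frac{2}{m_0(m_0+1)}\sum_{j=1}^{m_0}jw_{j-1}$.
2. For $k=0,\dots,K$, let $y_k=(u_k+sz_k)/(1+s)$, and let $\bar g_k$ be the average of $B_k=\lceil\rho^{-K-k}\rceil$ oracle calls at $y_k$. Update
$$z_{k+1}=\Pi_{\mathcal D}\big(\rho z_k+sy_k-s\bar g_k/\lambda\big),\qquad u_{k+1}=\rho^2u_k+(1-\rho^2)z_{k+1}.$$
3. Return $\hat w=\rho u_K+sz_{K+1}$.

If $N\ge m+1$ and $T\ge4/s$, we take $m_0=m$ and the largest $K$ with $m+K+1\le N$ and $4\rho^{-2K}/s\le T$. Otherwise we run only Step 1, with $m_0=\min\{N,T\}$, and return $u_0$.

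Algorithm 2 repeats a routine that updates a pair $(v,x)$ using $B$ gradients and one projection.

**Round$(\gamma,\eta,B)$.** Set $\mu=\eta B/2-\gamma$ and $x_0=x$. Compute
$$x_j=\frac{\mu x_{j-1}+v-\gamma\hat g(x_{j-1})/\lambda}{1+\mu}\quad(j=1,\dots,B),\qquad \bar x=\frac1B\sum_{j=1}^Bx_j,\qquad z=\Pi_{\mathcal D}(2\bar x-v).$$
Replace $(v,x)$ by $(v+2(z-\bar x),\,x_B)$.

A small $\eta$ keeps the contraction close to that of an exact Peaceman–Rachford step, but amplifies the noise. We therefore take $\eta$ smallest in the early rounds of Step 2, whose noise is damped by the later ones.

**Algorithm 2** (free queries; inputs $m_0,K$)

1. Set $w=w_0$ and $n_i=3200\cdot2^i$. For $i=0,1,\dots$, as long as $n_0+\dots+n_i\le m_0$: set $v=x=w$, run Round$(2^{-i},1,n_i)$ $n_i$ times, and replace $w$ by the average of the resulting points $z$.
2. Set $v=x=w$. For $k=1,\dots,K$, run Round$(s,\eta_k,B_k)$ with
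$$\eta_k=10^{-4}q^{(K-k)/2},\qquad B_k=\lceil8\cdot10^4q^{-K-k}/s\rceil.$$
3. Run Round$(s,1,\lceil8q^{-2K}/s\rceil)$ $m$ more times. Return the average $\hat w$ of these $m$ points $z$.

If $N\ge2m$ and $T\ge2\cdot10^5\kappa$, we take $m_0=m$ and the largest $K$ with $2m+K\le N$ and $2\cdot10^5\kappa q^{-2K}\le T$. Otherwise we run only Step 1, with $m_0=\min\{N,\lfloor\sqrt T\rfloor\}$, and return $w$.

### 3.3 The main results

The first two theorems bound the risk of these algorithms. All statements hold for all integers $T,N\ge1$.

**Theorem 1.** *Algorithm 1 makes at most $T$ gradient calls, all in $\mathcal D$, and at most $N$ projections. It satisfies $\mathrm E[\Delta(\hat w)]\lesssim\frac{G^2}\lambda\varepsilon_{\rm in}(T,N)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta(\hat w)\lesssim\frac{G^2}\lambda\,\varepsilon_{\rm in}(T,N)\ln\frac e\delta .$$

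**Theorem 2.** *With free queries, Algorithm 2 makes at most $T$ gradient calls and $N$ projections, and $\mathrm E[\Delta(\hat w)]\lesssim\frac{G^2}\lambda\varepsilon_{\rm out}(T,N)$.*

Neither bound on the expected risk can be improved.

**Theorem 3.** *$\mathcal R_{\rm in}(T,N)\gtrsim\frac{G^2}\lambda\varepsilon_{\rm in}(T,N)$ and $\mathcal R_{\rm out}(T,N)\gtrsim\frac{G^2}\lambda\varepsilon_{\rm out}(T,N)$.*

**Corollary 4.** *Fix $C$ larger than a universal constant. Let $N_{\rm in}$ and $N_{\rm out}$ be the least $N\ge1$ for which the respective minimax risk is at most $CG^2/(\lambda T)$. Then*
$$N_{\rm in}=\begin{cases}\Theta(T),&T\le\sqrt\kappa,\\[2pt] \dfrac{\ln(T/\sqrt\kappa)}{2\ln(1/\rho)}\pm O(\sqrt\kappa),&T\ge\sqrt\kappa,\end{cases}\qquad N_{\rm out}=\begin{cases}\Theta(\sqrt T),&T\le\kappa,\\[2pt] \dfrac{\ln(T/\kappa)}{2\ln(1/q)}\pm O(\sqrt\kappa),&T\ge\kappa,\end{cases}$$
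*where the implied constants depend only on $C$.*

**Remark.** With the projection budget of Corollary 4, Theorem 1 gives risk $O(G^2\ln(e/\delta)/(\lambda T))$, and the algorithm does not need to know $\delta$. Theorem 2 of Zhang et al. (2013) has $(\log\log T+\log\frac1\delta)^4$ in place of $\ln(e/\delta)$.

The exact exponent in Theorem 1 uses smoothness and strong convexity on all of $\mathbb R^d$, whereas Zhang et al. require them only on $\mathcal D$. Under their weaker assumption, Appendix E proves Theorem 1 with $\rho^N$ in place of $\rho^{2N}$. Together with Theorem 3, this shows that the projection complexity in that case is $\Theta(\sqrt\kappa\ln(1+T/\sqrt\kappa))$.

## 4 Analysis

This section derives the theorems from a sequence of lemmas. Lemmas not proved here are proved in the appendices.

For the upper bounds we rescale so that $\lambda=G=1$, and translate so that the minimizer over $\mathcal D$ is $0$. With $g_*=\nabla F(0)$, write
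$$\Delta(w)=\phi(w)+f(w),\qquad \phi(w)=\langle g_*,w\rangle,\qquad f(w)=\tfrac12\|w\|^2+h(w).$$
Then $\phi\ge0$ on $\mathcal D$, and $h$ is convex and $M$-smooth with $h(0)=0$ and $\nabla h(0)=0$. For $w\in\mathcal D$, strong convexity and $\|\nabla F(w)\|\le1$ give
$$\tfrac12\|w\|^2\le\Delta(w)\le\|w\|-\tfrac12\|w\|^2\le\tfrac12 .\tag{2}$$

We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)
$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\tfrac1{2M}\|\nabla h(x)-\nabla h(y)\|^2\tag{3}$$
and the following consequences of it and of smoothness:
$$\|\nabla h(x)\|^2\le2Mh(x),\qquad\|\nabla h(x)\|^2\le M\langle x,\nabla h(x)\rangle,\qquad h(x+r)\le2h(x)+M\|r\|^2.\tag{4}$$

### 4.1 Proof of Theorem 1

We control the Orlicz norm $\|X\|_\psi=\inf\{t>0:\mathrm Ee^{|X|/t}\le e\}$. This proves both claims, because $\mathrm E|X|\le\|X\|_\psi$ and $\Pr(|X|>\|X\|_\psi\ln(e/\delta))\le\delta$.

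Call a random vector $\zeta$ *$\sigma^2$-light* if
$$\mathrm Ee^{\|\zeta\|^2/\sigma^2}\le e\qquad\text{and}\qquad\mathrm Ee^{\langle b,\zeta\rangle}\le e^{\sigma^2\|b\|^2}\ \text{ for all }b.$$
The error $\xi$ of an average of $B$ oracle calls is $(24/B)$-light. The second condition is Hoeffding's lemma. The first follows by integrating the tail bound $\Pr(\|\xi\|\ge r)\le2e^{-Br^2/8}$, valid for averages of independent centered vectors of norm at most $2$ (Pinelis, 1994, Theorem 3.5).

The first lemma uses the moment generating function technique of Harvey et al. (2019) and Liu et al. (2023).

**Lemma 1.** *Let $X_k\ge0$ and $b_k$ be $\mathcal F_k$-measurable for a filtration $(\mathcal F_k)$, and let $\zeta_k$ be $\sigma_k^2$-light given $\mathcal F_k$. Suppose*
$$X_{k+1}\le X_k+\langle b_k,\zeta_k\rangle+\|\zeta_k\|^2,\qquad\|b_k\|^2\le8X_k .$$
*Then $\|X_n\|_\psi\le2\|X_0\|_\psi+18\sum_{k<n}\sigma_k^2$.*

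The guarantee for the warm start is known (Harvey et al., 2019). We include a short proof for completeness.

**Lemma 2.** $\|\Delta(u_0)\|_\psi\lesssim1/m_0$.

To analyze Step 2, define
$$\omega(v)=\min_{z\in\mathcal D}\big\{s\phi(z)+\tfrac12\|z-v\|^2\big\},\qquad\Phi(v)=\|v\|^2-\omega(v).$$
Let $\xi_k=\bar g_k-\nabla F(y_k)$, $p_k=\nabla h(y_k)$, $a_k=\rho z_k-sp_k$ and $H_k=h(y_k)-\|p_k\|^2/(2M)$. Our potential is
$$W_k=(1-s^2)H_k+\Phi(a_k)+\rho^2\phi(u_k).$$
Since $0\le\omega(v)\le\frac12\|v\|^2$, all three terms are nonnegative and $\|a_k\|^2\le2W_k$.

**Lemma 3.** *The following hold.*

*(a) $W_0\le2\Delta(u_0)$.*

*(b) There is a vector $b_k$, determined before the calls at $y_k$, such that $\|b_k\|^2\le32W_k$ and*
$$W_{k+1}\le\rho^2\big(W_k-s\langle b_k,\xi_k\rangle+4s^2\|\xi_k\|^2\big).$$

*(c) $\|z_{k+1}\|^2\lesssim W_k+s^2\|\xi_k\|^2$ and $\Delta(\hat w)\lesssim W_K+s^2\|\xi_K\|^2+\|u_K\|^2$.*

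**Proof of Theorem 1.** Suppose first that Step 2 is run. The algorithm makes $m+K+1\le N$ projections and $m+\sum_kB_k\le4\rho^{-2K}/s\le T$ gradient calls.

Apply Lemma 1 to $X_k=\rho^{-2k}W_k$ and $\zeta_k=2s\rho^{-k}\xi_k$, with coefficient vectors $-\rho^{-k}b_k/2$. Lemmas 2 and 3(a) give $\|X_0\|_\psi\lesssim s$. Also $\sum_k\sigma_k^2\le96s^2\sum_k\rho^{K-k}\le96s$. Hence
$$\|W_k\|_\psi\lesssim s\rho^{2k}.$$

Since $B_k\ge\rho^{-2k}$, Lemma 3(c) gives $\big\|\|z_k\|^2\big\|_\psi\lesssim s\rho^{2k}$. The map $Y\mapsto\big\|\|Y\|^2\big\|_\psi^{1/2}$ is a norm on random vectors, and
$$u_K=\rho^{2K}u_0+(1-\rho^2)\sum_{k=1}^K\rho^{2(K-k)}z_k .$$
By the triangle inequality,
$$\big\|\|u_K\|^2\big\|_\psi^{1/2}\lesssim\sqrt s\,\rho^K\Big(1+(1-\rho^2)\sum_{i\ge0}\rho^i\Big)\lesssim\sqrt s\,\rho^K .$$
Lemma 3(c) now yields $\|\Delta(\hat w)\|_\psi\lesssim s\rho^{2K}$.

By maximality of $K$, either $K=N-m-1$ and so $s\rho^{2K}\lesssim s\rho^{2N}$, or $s\rho^{2K}\le16/T$. In both cases the bound is $\lesssim\varepsilon_{\rm in}$.

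If only Step 1 is run, Lemma 2 gives a bound of order $1/N+1/T$. When $N\le m$ we have $\rho^{2N}\gtrsim1$. When $N>m$ we have $T<4/s$, so $1/N\le4/T$. Again the bound is $\lesssim\varepsilon_{\rm in}$. ∎

### 4.2 Proof of Theorem 2

For one round, let $V=\mathrm E\|v-\gamma g_*\|^2$ and $X=\mathrm E\|x\|^2$ at its start, and let $V',X'$ be the same quantities at its end.

**Lemma 4.** *Let $\gamma,\eta\in(0,1]$ and $\eta B\ge8$. Put $\nu=\gamma^2/(\eta B)$ and $Q=\frac1B\sum_{j=0}^{B-1}\langle x_j,\nabla f(x_j)\rangle$. Then*
$$V'+\eta X'+4\gamma\,\mathrm E[\phi(z)+Q]\le V+\eta X+288\nu,\tag{5}$$
$$X'\le\tfrac\eta2X+V+144\nu.\tag{6}$$
*If $\gamma=s$, then also*
$$V'+\eta(1-16s)X'\le(q^2+4s\eta)V+\eta(1+16s)X+306\nu.\tag{7}$$

Inequality (5) controls the averages formed in Steps 1 and 3.

**Lemma 5.** *Run Round$(\gamma,1,B)$ $n$ times, with $\gamma\le1$ and $B\ge8$. Let $P\ge V+X+288\gamma^2n/B$, where $V,X$ refer to the initial state. The average $\bar z$ of the $n$ points $z$ satisfies*
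$$\mathrm E[\Delta(\bar z)]\le\frac P{2\gamma n}+\frac{4P}{n^2}+\min\Big\{\frac{12\sqrt P}n,\frac{4MP}{n^2}\Big\}.$$

Inequalities (6) and (7) give the exact contraction in Step 2.

**Lemma 6.** *Let $V_k,X_k$ be the values after $k$ rounds of Step 2. Then $V_K+X_K\lesssim q^{2K}(V_0+X_0+s^2)$.*

**Proof.** The parameters satisfy $\eta_kB_k\ge8$ and $\nu_k\le s^3q^{(K+3k)/2}$. Add $320s\eta_k$ times (6) to (7). Since $\eta_k\le10^{-4}$,
$$V_k+(1+304s)\eta_kX_k\le(q^2+324s\eta_k)V_{k-1}+(1+17s)\eta_kX_{k-1}+310\nu_k .$$

Let $c=(1+17s)/q^2$. The function $q^{-5/2}$ is convex in $s\in[0,\frac12]$, so $q^{-5/2}\le1+30s\le16$. It follows that $cq^{-1/2}\le1+302s$. Since $\eta_{k+1}=q^{-1/2}\eta_k$, the quantity $P_k=V_k+c\eta_{k+1}X_k$ obeys
$$P_k\le(q^2+324s\eta_k)P_{k-1}+310\nu_k .$$

We have $s\sum_{i\ge0}q^{i/2}\le2$ and $q\ge\frac13$, so $\prod_k(1+324s\eta_k/q^2)\le2$. Therefore
$$P_K\lesssim q^{2K}P_0+\sum_kq^{2(K-k)}\nu_k\lesssim q^{2K}(P_0+s^2).$$
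Finally, $c\eta_1\le1$ and $c\eta_{K+1}\ge10^{-4}$. ∎

**Proof of Theorem 2.** We first show that stage $i$ of Step 1 starts with $\mathrm E[\Delta(w)]\le\gamma^2/2$, where $\gamma=2^{-i}$. For $i=0$ this is (2). If it holds at stage $i$, then $X\le\gamma^2$ and $V\le4\gamma^2$. Lemma 5 with $P=(18\gamma)^2$ bounds the next risk by $400\gamma/n_i=\gamma^2/8$, which completes the induction.

The number $I$ of completed stages satisfies $2^{-I}\le6400/m_0$. So Step 1 ends with $\mathrm E[\Delta(w)]\lesssim1/m_0^2$, after at most $m_0$ projections and $m_0^2$ gradient calls.

Suppose all three steps are run. They use at most $2m+K\le N$ projections. Summing the batch sizes shows that they use at most $2\cdot10^5\kappa q^{-2K}\le T$ gradient calls. Step 2 starts with $V_0+X_0\lesssim s^2$. By Lemma 6, we can apply Lemma 5 to Step 3 with $P\lesssim s^2q^{2K}$, which gives
$$\mathrm E[\Delta(\hat w)]\le\frac P{2sm}+\frac{4\kappa P}{m^2}\le5P\lesssim s^2q^{2K}.$$
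By maximality of $K$, this is $\lesssim s^2q^{2N}+1/T$.

If only Step 1 is run, the risk is $\lesssim1/N^2+1/T$. When $N<2m$ we have $q^{2N}\gtrsim1$. When $N\ge2m$ we have $T\lesssim\kappa$, so $1/N^2\lesssim1/T$. ∎

### 4.3 Proof of Theorem 3

In the next two lemmas $\lambda=1$, $G=3$, $w_0=0$, and the oracle returns exact gradients. Both hold for any finite number of gradient calls, once the dimension is large enough in terms of $N$ and $s$.

**Lemma 7.** *Every feasible-query algorithm with $N$ projections has expected risk at least $s\rho^{2N}/4$ on some instance.*

**Lemma 8.** *Every free-query algorithm with $N$ projections has expected risk at least $s^2q^{2N}/20$ on some instance. This holds for one fixed, known function $F$ that is $3$-Lipschitz on the unit ball, with $\mathcal D$ contained in the ball of radius $2s$.*

Taking $s=1/(2N)$ in Lemma 8 gives risk $\gtrsim GR/N$ on a domain of diameter at most $R=4s$. Hence the $O(GR/\epsilon)$ projections of MOPES are optimal.

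**Proof of Theorem 3.** By scaling, any convenient values of $\lambda$ and $G$ may be used. If $s\ge1/(2N)$, then $1/N+s\le3s$, and the lemmas give the second terms of $\varepsilon_{\rm in}$ and $\varepsilon_{\rm out}$.

If $s<1/(2N)$, apply the lemmas with $s'=1/(2N)$. These instances have a smaller smoothness constant, so they belong to our class. They give bounds of order $1/N$ and $1/N^2$, which again dominate the second terms.

For the term $1/T$ we use the usual two-point argument. Let $\mathcal D=[-\frac12,\frac12]$, $w_0=0$ and $F(w)=\frac12(w-\theta)^2$ with $\theta=\pm1/(8\sqrt T)$. Let $\hat g(w)=w-Y$, where $Y\in\{\pm\frac12\}$ has mean $\theta$. These instances belong to both models with $\lambda=G=1$.

The two laws of $T$ samples have Kullback–Leibler divergence at most $16T\theta^2=\frac14$. By Pinsker's inequality, for one of the two values of $\theta$ we have $\theta\hat w\le0$ with probability at least $\frac14$. The risk is then at least $\theta^2/8\gtrsim1/T$. ∎

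**Proof of Corollary 4.** For $T\ge1/s$, the choice $N=m+\lceil\ln(sT)/(2\ln(1/\rho))\rceil$ gives $\varepsilon_{\rm in}\le3/T$. Conversely, Theorem 3 forces $s\rho^{2N}=O(1/T)$. Since $\ln(1/\rho)\ge s$, this means $N\ge\ln(sT)/(2\ln(1/\rho))-O(1/s)$.

For $T\le1/s$, the choice $N=T$ suffices, and $\varepsilon_{\rm in}\gtrsim1/N$ for all $N\le m$. The argument for $N_{\rm out}$ is the same, with $s^2$, $q$ and $1/N^2$ in place of $s$, $\rho$ and $1/N$. ∎

## 5 Conclusion

We have determined the trade-off between stochastic gradients and projections for smooth and strongly convex objectives, up to universal constants in the risk. Allowing infeasible queries reduces the projection count from order $T$ to order $\sqrt T$ when $T\le\sqrt\kappa$. When $T$ is very large, it only roughly halves the count.

Our lower bounds need high dimension, so the optimal trade-off in a fixed dimension remains open. We also do not know the exact leading constant when $F$ is smooth only on $\mathcal D$, and we have proved Theorem 2 only in expectation.

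## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $S=\sum_{k<n}\sigma_k^2$, $A=2\|X_0\|_\psi+2S$ and $t_k=1/(A+16\sum_{j<k}\sigma_j^2)$. For $t=t_{k+1}$ we have $2t\sigma_k^2\le1$ and $t+16t^2\sigma_k^2\le t_k$. The Cauchy–Schwarz and Jensen inequalities give
$$\begin{aligned}\mathrm E[e^{tX_{k+1}}\mid\mathcal F_k]&\le e^{tX_k}\,\mathrm E[e^{2t\langle b_k,\zeta_k\rangle}\mid\mathcal F_k]^{1/2}\,\mathrm E[e^{2t\|\zeta_k\|^2}\mid\mathcal F_k]^{1/2}\\&\le\exp\big(tX_k+16t^2\sigma_k^2X_k+t\sigma_k^2\big)\le\exp\big(t_kX_k+\sigma_k^2/A\big).\end{aligned}$$
By induction, $\mathrm Ee^{t_nX_n}\le e^{S/A}\,\mathrm Ee^{X_0/A}\le e^{1/2}$. Since $1/t_n=2\|X_0\|_\psi+18S$, the lemma follows. ∎

**Proof of Lemma 2.** Let $\xi_j$ be the error of the $j$-th call. The projection is nonexpansive and $\langle\nabla F(w),w\rangle\ge\Delta(w)+\frac12\|w\|^2$. Hence
$$j(j+1)\|w_j\|^2+4j\Delta(w_{j-1})\le j(j-1)\|w_{j-1}\|^2-4j\langle\xi_j,w_{j-1}\rangle+4 .$$
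Define
$$X_j=j(j+1)\|w_j\|^2+4\sum_{i\le j}i\Delta(w_{i-1})+4(m_0-j).$$
Then $X_j\le X_{j-1}+\langle-2jw_{j-1},2\xi_j\rangle$. The condition $\|2jw_{j-1}\|^2\le8X_{j-1}$ is immediate for $j\ge2$, and follows from $\|w_0\|\le1$ for $j=1$.

Lemma 1 gives $\|X_{m_0}\|_\psi\lesssim m_0$. By convexity, $\Delta(u_0)\le X_{m_0}/(2m_0(m_0+1))$. ∎

## Appendix B. Proof of Lemma 3

The minimizer defining $\omega(v)$ is $\pi(v)=\Pi_{\mathcal D}(v-sg_*)$. The map $\pi$ is nonexpansive and $\pi(0)=0$. As a Moreau envelope, $\omega$ is convex with $\nabla\omega(v)=v-\pi(v)$. The optimality condition of the projection, tested at $0\in\mathcal D$, gives
$$\langle v-\pi(v),\pi(v)\rangle\ge s\phi(\pi(v)).\tag{8}$$
In this notation the update is $z_{k+1}=\pi(a_k-s\xi_k)$.

**(a)** We have $y_0=z_0=u_0$ and $\langle p_0,u_0\rangle\ge0$, so $\Phi(a_0)\le\|u_0\|^2+s^2\|p_0\|^2$. By (4),
$$(1-s^2)H_0+s^2\|p_0\|^2=(1-s^2)h(u_0)+\tfrac{s^2}2\|p_0\|^2\le2h(u_0).$$
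Thus $W_0\le2h(u_0)+\|u_0\|^2+\phi(u_0)\le2\Delta(u_0)$.

**(b)** Drop the index $k$ and use primes for $k+1$. Let $v=a-s\xi$ and $n=v-z'=\nabla\omega(v)$, so that $z'-\rho z=-(sp+s\xi+n)$. The updates give
$$(1+s)(y'-\rho^2y)=s(3-s)z'-s\rho^2z=2sz'-s\rho(sp+s\xi+n).\tag{9}$$

Apply (3) to the pairs $(y,y')$ and $(0,y')$, with weights $\rho^2$ and $1-\rho^2$. This yields
$$H'-\rho^2H\le\langle p',y'-\rho^2y\rangle-\tfrac1M\langle p',p'-\rho^2p\rangle .$$
Multiply by $1-s^2=\rho(1+s)=s^2M$ and substitute (9). The terms in $\langle p',p\rangle$ cancel, leaving
$$\begin{aligned}(1-s^2)(H'-\rho^2H)&\le2s\rho\langle p',z'\rangle-s^2\|p'\|^2-\rho^2\langle sp',n+s\xi\rangle\\&=\rho^2\|z'\|^2-\|a'\|^2-\rho^2\langle sp',n+s\xi\rangle .\end{aligned}\tag{10}$$

Next, $-sp'=(a'-v)+(n+sz')$. Convexity of $\omega$ and (8) give
$$\begin{aligned}\|z'\|^2-\langle sp',n\rangle&\le\omega(a')-\omega(v)+\|z'\|^2+\|n\|^2+s\langle n,z'\rangle\\&=\omega(a')+\Phi(v)-(2-s)\langle n,z'\rangle\\&\le\omega(a')+\Phi(v)-(1-\rho^2)\phi(z').\end{aligned}$$
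Insert this into (10). Using $\rho^2\omega(a')\le\omega(a')$ and $\phi(u')=\rho^2\phi(u)+(1-\rho^2)\phi(z')$, we obtain
$$W'\le\rho^2\big(W+\Phi(v)-\Phi(a)-s^2\langle p',\xi\rangle\big).\tag{11}$$
Convexity of $\omega$ also gives
$$\Phi(v)-\Phi(a)\le-s\langle a+\pi(a),\xi\rangle+s^2\|\xi\|^2.$$

The vector $p'$ depends on $\xi$. To remove this dependence, let tildes denote the result of the same step with $\xi=0$. Then $\tilde z=\pi(a)$ and $\|z'-\tilde z\|\le s\|\xi\|$. By (9),
$$\|p'-\tilde p\|\le M\frac{s(3-s)}{1+s}\,s\|\xi\|\le3\|\xi\| .$$
So the stated recursion holds with
$$b=a+\tilde z+s\tilde p=a+(1+\rho)\tilde z-\tilde a .$$
Inequality (11) with $\xi=0$ shows $\|\tilde a\|^2\le2\tilde W\le2W$. Also $\|\tilde z\|\le\|a\|\le\sqrt{2W}$. Hence $\|b\|\le4\sqrt{2W}$.

**(c)** The first bound follows from $\|z'\|\le\|v\|\le\sqrt{2W}+s\|\xi\|$. For the second, take $k=K$ and bound the three parts of $\Delta(\hat w)$. We have
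$$\|\hat w\|^2\le\|u\|^2+\|z'\|^2,\qquad\phi(\hat w)=\rho\phi(u)+s\phi(z')\le2W+\omega(v)\le2W+\tfrac12\|v\|^2 .$$
Moreover,
$$\hat w=(1-s^2)(y-p/M)+s(z'-a).$$
Smoothness gives $h(y-p/M)\le H$. Convexity, $h(0)=0$ and (4) then give
$$h(\hat w)\le2(1-s^2)H+\|z'-a\|^2\lesssim W+s^2\|\xi\|^2.\qquad∎$$

## Appendix C. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Write $\tilde v=v-\gamma g_*$, $D_j=x_j-x_{j-1}$ and
$$\hat p_j=\hat g(x_{j-1})-g_*-x_{j-1}=\nabla h(x_{j-1})+\xi_j .$$
The errors $\xi_j$ are martingale differences. Condition (1) gives $\|\hat p_j\|\le6$ and $\mathrm E\|\xi_j\|^2\le9$, and shows that $h$ is $6$-Lipschitz. The inner update reads
$$\tilde v-x_j=\mu D_j+\gamma(x_{j-1}+\hat p_j).\tag{12}$$

Take the inner product with $x_j$:
$$\begin{aligned}\langle x_j,\tilde v-x_j\rangle={}&\gamma\langle x_{j-1}+\hat p_j,x_{j-1}\rangle+\tfrac{\mu+\gamma}2\big(\|x_j\|^2-\|x_{j-1}\|^2\big)\\&+\tfrac{\mu-\gamma}2\|D_j\|^2+\gamma\langle\hat p_j,D_j\rangle .\end{aligned}$$
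Here $\mu+\gamma=\eta B/2$ and $\mu-\gamma\ge\eta B/4$, so the second line is at least $-72\nu$. Therefore
$$\mathrm E\langle x_j,\tilde v-x_j\rangle\ge\gamma\,\mathrm E\langle\nabla f(x_{j-1}),x_{j-1}\rangle+\tfrac{\eta B}4\,\mathrm E\big[\|x_j\|^2-\|x_{j-1}\|^2\big]-72\nu.\tag{13}$$

*Proof of (5).* Let $a=2\bar x-\tilde v$. Then $z=\Pi_{\mathcal D}(a-\gamma g_*)$, and the new value of $\tilde v$ is $2z-a$. As in (8), $\langle a-z,z\rangle\ge\gamma\phi(z)$, so $\|2z-a\|^2\le\|a\|^2-4\gamma\phi(z)$. By convexity,
$$\|a\|^2\le\frac1B\sum_{j=1}^B\|2x_j-\tilde v\|^2=\|\tilde v\|^2-\frac4B\sum_{j=1}^B\langle x_j,\tilde v-x_j\rangle .$$
Summing (13) gives (5).

*Proof of (6).* In (13), use $2\langle x_j,\tilde v-x_j\rangle\le\|\tilde v\|^2-\|x_j\|^2$ and $\langle\nabla f(x),x\rangle\ge0$. This gives
$$\big(1+\tfrac{\eta B}2\big)\mathrm E\|x_j\|^2\le\tfrac{\eta B}2\,\mathrm E\|x_{j-1}\|^2+V+144\nu .$$
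Iterate, and note that $(1+\frac2{\eta B})^{-B}\le\eta/2$ by Bernoulli's inequality.

*Proof of (7).* Let $\gamma=s$. By the second inequality in (4), every $x$ satisfies
$$\|x+s\nabla f(x)\|^2=\|(1+s)x+s\nabla h(x)\|^2\le(1+s)^2\langle x,\nabla f(x)\rangle .$$
Averaging (12) gives
$$\frac1B\sum_{j=0}^{B-1}\big(x_j+s\nabla f(x_j)\big)=\tilde v-r,\qquad r=\frac sB\sum_{j=1}^B\xi_j+\frac{1+\mu}B(x_B-x_0).$$
Since $4s/(1+s)^2=1-q^2$, Jensen's inequality yields
$$4sQ\ge(1-q^2)\|\tilde v-r\|^2\ge(1-q^2)\big((1-\eta)\|\tilde v\|^2-\|r\|^2/\eta\big).$$
Because $(1+\mu)/B\le\eta$, we have $\mathrm E\|r\|^2/\eta\le18\nu+4\eta(X+X')$. Substituting into (5), with $\phi(z)\ge0$ and $1-q^2\le\min\{1,4s\}$, gives (7). ∎

**Proof of Lemma 5.** Let $y$ be the average of all $nB$ query points. Sum (5) over the rounds, and use convexity of $f$ and $\langle x,\nabla f(x)\rangle\ge f(x)$. This shows that $V+X\le P$ at the end of the last round, and that
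$$\mathrm E[\phi(\bar z)+f(y)]\le\frac P{4\gamma n}.$$

The updates telescope to
$$r:=\bar z-y=\frac{\tilde v_{\rm end}-\tilde v_{\rm start}}{2n}+\frac{x_{\rm end}-x_{\rm start}}{nB},$$
so $\mathrm E\|r\|^2\le4P/n^2$. By (4) and the Lipschitz bound on $h$,
$$\Delta(\bar z)\le\phi(\bar z)+2f(y)+\|r\|^2+\min\{6\|r\|,M\|r\|^2\}.$$
Taking expectations completes the proof. ∎

## Appendix D. Proofs of Lemmas 7 and 8

In both proofs the instance is drawn at random, independently of the algorithm's randomness. We choose a small $\tau>0$ depending on $N$ and $s$, and then take $d$ large. We may assume that exactly $N$ projections are made.

### D.1 Proof of Lemma 7

*Queries stay in a convex hull.* Almost surely, each gradient query and the output lie in the convex hull of $w_0$ and the projections returned so far.

Suppose not. There are only countably many closed half-spaces with rational coefficients. So one of them, say $\mathcal H$, has positive probability of containing this hull but not the query or output. On that event the algorithm behaves identically on the domain $\mathcal D\cap\mathcal H$, because all earlier projections are unchanged. It then violates feasibility on that instance, a contradiction.

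*The instance.* Let $\mathcal D$ be the unit ball and $n=N+1$. Let $e_1,\dots,e_n$ be a uniformly random orthonormal system, and write $x_i=\langle x,e_i\rangle$. Put $c_i=\rho^{i-1}$ and
$$\ell_i(x)=s\sum_{l<i}c_lx_l+c_ix_i+\beta_i,\qquad\beta_n=0,\qquad\beta_i-\beta_{i+1}=\rho c_i^2/M+2\tau .$$
Then
$$\ell_{i+1}(x)-\ell_i(x)=\rho c_i\big(x_{i+1}-x_i-c_i/M\big)-2\tau.\tag{14}$$

Define
$$h_j(x)=\min_y\Big\{\max_{i\le j}\ell_i(y)+\frac M2\|x-y\|^2\Big\},\qquad F=\tfrac12\|\cdot\|^2+h_n .$$
Since $s^2\le1-\rho^2$, we have $\|\nabla\ell_i\|\le1$. So $h_n$ is convex, $M$-smooth and $1$-Lipschitz, and the instance is admissible.

*Locality.* We claim that $\nabla h_n(x)=\nabla h_j(x)$ whenever $|x_i|\le\tau$ for all $i\ge j$.

Let $y$ attain the minimum in $h_j(x)$. Then $M(x-y)$ is a convex combination of $\nabla\ell_1,\dots,\nabla\ell_j$. Hence $y_j\ge x_j-c_j/M$, and $y_i=x_i$ for $i>j$. By (14), $\ell_{i+1}(y)\le\ell_i(y)$ for all $i\ge j$. So $y$ also attains the minimum in $h_n(x)$, and both gradients equal $M(x-y)$.

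*Progress.* Consider a simulated run in which a gradient query $x$ made after exactly $j-1$ projections is answered by $x+\nabla h_j(x)$. The $j$-th projection $z^j$ then depends only on $e_1,\dots,e_j$ and the algorithm's randomness. For $i>j$, Chebyshev's inequality gives
$$\Pr(|z^j_i|>\tau)\le\frac1{(d-n)\tau^2}.$$
With probability tending to $1$ as $d\to\infty$, none of these events occurs. In that case the hull property and locality show, by induction on the calls, that the true and simulated runs coincide. In particular, $|\hat w_n|\le\tau$.

*The gap.* Let $J=1+1/M=1/(1-s^2)$, $c=\rho^N$ and $S=s^2\sum_{i<n}c_i^2$. Note that $1/M=Js^2$. We have $h_n(x)\ge\ell_n(x)-(S+c^2)/(2M)$. So $|x_n|\le\tau$ implies
$$F(x)\ge-\tfrac12JS-\tfrac12Js^2c^2-\tau .$$

Now let $x^\circ=-s\sum_{i\le n}c_ie_i\in\mathcal D$ and $y^\circ=Jx^\circ$. By (14), $\ell_{i+1}(y^\circ)=\ell_i(y^\circ)-2\tau$. Using $y^\circ$ in the definition of $h_n(x^\circ)$ gives
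$$F(x^\circ)\le\tfrac J2\|x^\circ\|^2+\ell_n(y^\circ)+2n\tau=-\tfrac12JS+\tfrac12Js^2c^2-Jsc^2+2n\tau .$$
Therefore, with probability tending to $1$,
$$\Delta(\hat w)\ge\frac{s\rho^{2N}}{1+s}-(2n+1)\tau .$$
Taking $\tau$ small and $d$ large proves the lemma. ∎

### D.2 Proof of Lemma 8

*The instance.* Write points as $w=(w^0,w^1,w^2)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. Let $t=s^{3/2}$, $n=N+m$ and
$$F(w)=\tfrac12\|w\|^2-t(1+1/s)w^0+\Gamma(w^2),\qquad\Gamma(x)=\min_y\Big\{\|y\|+\frac M2\|x-y\|^2\Big\}.$$
The Huber function $\Gamma$ is convex, $M$-smooth and $1$-Lipschitz, and $\nabla\Gamma(x)=Mx$ when $\|Mx\|\le1$. Thus $\|\nabla F(w)-w\|\le2$ everywhere.

Draw independent, uniformly random orthonormal systems $(e_i)_{i\le n}$ in the second factor and $(e_i')_{i\le n}$ in the third. Define the orthonormal vectors
$$b_0=(1,0,0),\qquad a_i=\frac{e_i+e_i'}{\sqrt2},\qquad b_i=\frac{e_i-e_i'}{\sqrt2}.$$
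With $2\tau\le tq^n$, let
$$\mathcal D_j=\big\{w:\|w\|\le2s,\ \langle b_{i-1}-a_i,w\rangle\le4\tau\text{ for }1\le i\le j\big\},\qquad\mathcal D=\mathcal D_n\cap\{w:\langle b_n,w\rangle\le tq^n\}.$$
The function $F$ does not depend on the random systems, so gradient calls reveal nothing about them.

*Progress.* Consider a simulated run in which the $j$-th projection query $v_j$ is answered by $\Pi_{\mathcal D_j}(v_j)$. Let $v_{N+1}$ be its output. Then $v_j$ depends only on $(e_i,e_i')_{i<j}$ and the algorithm's randomness.

Let $v_j^\perp$ be the component of $v_j$ orthogonal to $b_0$ and to all $a_i,b_i$ with $i<j$. By Chebyshev's inequality, with probability tending to $1$ as $d\to\infty$,
$$|\langle v_j^\perp,a_i\rangle|,\ |\langle v_j^\perp,b_i\rangle|\le\tau\|v_j^\perp\|\qquad\text{for all }j\le N+1\text{ and }i\ge j.\tag{15}$$

Assume (15), and let $z=\Pi_{\mathcal D_j}(v_j)$. The origin is interior to $\mathcal D_j$, so the KKT conditions give $\theta\ge1$ and multipliers $\alpha_i\ge0$ with
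$$\theta z=v_j-\sum_{i\le j}\alpha_i(b_{i-1}-a_i).$$
The vector $(v_j^\perp-\langle v_j^\perp,a_j\rangle a_j)/\theta$ is an orthogonal component of $z$. Hence $(1-\tau)\|v_j^\perp\|/\theta\le\|z\|\le1$. It follows that $|\langle z,b_i\rangle|\le2\tau$ for $i\ge j$, and $|\langle z,a_i\rangle|\le2\tau$ for $i>j$.

So $z$ satisfies all remaining constraints of $\mathcal D\subseteq\mathcal D_j$, and therefore $z=\Pi_{\mathcal D}(v_j)$. The true and simulated runs thus coincide. Since $\|\hat w\|\le1$, we conclude that $|\langle\hat w,a_i\rangle|\le\tau$ for all $i>N$.

*The gap.* Let
$$w^\circ=tb_0+t\sum_{i=1}^nq^{i-1}(a_i+qb_i).$$
Using $1-q^2=4s/(1+s)^2$, we get $\|w^\circ\|^2\le2t^2/(1-q^2)\le4s^2$. The linear constraints also hold, so $w^\circ\in\mathcal D$.

Since $M(1-q)/2=(1-s)/s$, the third block of $w^\circ$ multiplied by $M$ equals
$$\frac{t(1-s)}s\sum_{i=1}^nq^{i-1}(a_i-b_i).$$
This vector has squared norm at most $\frac12$, so it is the gradient of $\Gamma$ at that block. Collecting terms,
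$$\nabla F(w^\circ)=\sqrt s\,\Big(\sum_{i=1}^nq^{i-1}(a_i-b_{i-1})-q^nb_n\Big).$$
Hence $\langle\nabla F(w^\circ),w-w^\circ\rangle\ge-4n\tau$ for all $w\in\mathcal D$. By strong convexity,
$$\Delta(\hat w)\ge\tfrac12\|\hat w-w^\circ\|^2-4n\tau .$$

Finally,
$$\sum_{i>N}\langle w^\circ,a_i\rangle^2=t^2q^{2N}\frac{1-q^{2m}}{1-q^2}\ge\frac{s^2q^{2N}}5 .$$
On the event (15), this gives $\|\hat w-w^\circ\|\ge sq^N/\sqrt5-\sqrt n\,\tau$. Taking $\tau$ small and $d$ large proves the lemma. ∎

## Appendix E. Smoothness on the Domain Only

Suppose $F$ is smooth and strongly convex only on $\mathcal D$. Modify Algorithm 1 to use the classical accelerated update $u_{k+1}=\rho u_k+sz_{k+1}$ and the batches $B_k=\lceil\rho^{-(K+k)/2}\rceil$, and to return $u_{K+1}$. Lemma 2 is unaffected.

Use the normalization of Section 4 and the primes of Appendix B. Put $W=\Delta(u)+\frac12\|z\|^2$, $c=\rho z+sy$ and $g=\nabla F(y)$. Since $u'-y=s(z'-c)$, smoothness and strong convexity on $\mathcal D$ give
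$$\Delta(u')\le\rho\Delta(u)-\tfrac s2\|y\|^2+s\langle g,z'\rangle+\tfrac12\|z'-c\|^2 .$$
The optimality condition of the projection gives
$$s\langle g+\xi,z'\rangle+\tfrac12\|z'-c\|^2\le\tfrac12\|c\|^2-\tfrac12\|z'\|^2.$$
Also $\|c\|^2\le\rho\|z\|^2+s\|y\|^2$. With $\tilde z$ the noiseless update, these inequalities combine to
$$W'\le\rho W-s\langle\xi,z'\rangle\le\rho W-s\langle\xi,\tilde z\rangle+s^2\|\xi\|^2 .$$
The case $\xi=0$ shows $\|\tilde z\|^2\le2\rho W$.

Apply Lemma 1 to $X_k=\rho^{-k}W_k$ and $\zeta_k=s\rho^{-(k+1)/2}\xi_k$. Both $\|X_0\|_\psi$ and $\sum_k\sigma_k^2$ are $\lesssim s$, so $\|\Delta(u_{K+1})\|_\psi\lesssim s\rho^K$. The method uses at most $6\rho^{-K}/s$ gradient calls.

Choose the largest $K$ with $m+K+1\le N$ and $6\rho^{-K}/s\le T$, and run only the warm start if there is none. The case analysis in the proof of Theorem 1 then gives that theorem with $\rho^N$ in place of $\rho^{2N}$. ∎
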